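# The Price of Policy-Agnostic Scores in Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for learning treatment rules from observational data first compute one score per unit, without reference to the class of candidate policies, and then solve a weighted classification problem. We ask how much is lost by keeping these steps apart. Suppose that outcomes are bounded, that unconfoundedness and overlap hold, and that the outcome and propensity regressions are generalized linear models with $s_\mu, s_e \le n/\log p$ nonzero coefficients among $p \ge n^5$ covariates. We show that the best worst-case regret attainable by any such scores, over policy classes of Vapnik-Chervonenkis dimension $d \le n$, is of order $\sqrt{d/n}+\sqrt{s_\mu s_e}\,\log(p)/n$. The doubly robust scores used by Athey and Wager are thus rate-optimal among policy-agnostic scores. The minimax regret, however, has $\min\{s_\mu,s_e\}$ in place of the geometric mean, and can be polynomially smaller. We also find the rate when the policy class is only known to lie in a larger class of given dimension. Finally, we exhibit a gap with a fixed number $p$ of covariates. With propensities restricted only by overlap, and a periodic Barron outcome model of smoothness $\beta>0$, root-$n$ regret is always attainable. Policy-agnostic scores can attain it when $\beta>p/2$, but not when $\beta<p/2$.

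**Keywords:** balancing weights, double robustness, empirical welfare maximization, minimax regret, sparsity, weighted classification.

## 1 Introduction

A treatment assignment policy maps the characteristics of a unit to a decision about whether to treat it. When policies are learned from observational data, the work is often divided in two. A statistical step deals with confounding and produces one number per unit. An optimization step then searches for a policy that agrees with these numbers. This division is convenient, because the same numbers can be reused whenever the budget, the permitted features or the functional form of the policy changes. In this paper, we measure what this convenience costs.

**Regret under unconfoundedness.** We observe $n$ independent and identically distributed triples $(X_i,Y_i,W_i)\in\mathcal X\times[-1,1]\times\{\pm1\}$, where $Y_i=Y_i(W_i)$ and the potential outcomes are independent of $W_i$ given $X_i$. Write

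$$\mu_w(x)=\mathbb E[Y_i(w)\mid X_i=x],\qquad e_w(x)=\mathbb P[W_i=w\mid X_i=x],\qquad \tau=\mu_{+1}-\mu_{-1}.$$

Throughout, we assume overlap: $e_w(x)\ge\eta$ for a known $\eta\in(0,1/2)$. The value of a policy $\pi:\mathcal X\to\{\pm1\}$, and its regret relative to a class $\Pi$, are

$$Q(\pi)=\mathbb E[\pi(X_i)\tau(X_i)],\qquad R(\pi)=\tfrac12\Big(\sup_{\pi'\in\Pi}Q(\pi')-Q(\pi)\Big).\tag{1}$$

**Learning from scores.** The methods of Beygelzimer and Langford (2009), Zhao et al. (2012), Zhang et al. (2012) and Kitagawa and Tetenov (2018) are all built on the problem

$$\hat\pi\in\operatorname{argmax}_{\pi\in\Pi}\widehat Q(\pi),\qquad \widehat Q(\pi)=\frac1n\sum_{i=1}^n\widehat\Gamma_i\,\pi(X_i),\tag{2}$$

with different scores $\widehat\Gamma_i$. Athey and Wager (2017, 2021) advocate cross-fitted doubly robust scores,

$$\widehat\Gamma_i=\hat\mu_{+1}(X_i)-\hat\mu_{-1}(X_i)+W_i\,\frac{Y_i-\hat\mu_{W_i}(X_i)}{\hat e_{W_i}(X_i)}.\tag{3}$$

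They obtain regret of order $\sqrt{\mathrm{VC}(\Pi)/n}$, chiefly by assuming that the product of the root-mean-squared errors of $\hat\mu$ and $\hat e$ is $o(n^{-1/2})$. All of these scores are *policy-agnostic*, meaning that they are computed without looking at $\Pi$. It is natural to hope that better scores of this kind would weaken the product-rate condition.

**The price of policy-agnostic scores.** We show that they cannot do so in the worst case, even in a model where the condition is not needed for policy learning. Consider sparse generalized linear models with $p\ge n^5$ covariates and sparsities $s_\mu,s_e\le n/\log p$. Over classes of VC dimension $d\le n$, the best policy-agnostic scores have worst-case regret of order

$$\sqrt{\frac dn}+\frac{\sqrt{s_\mu s_e}\,\log p}{n},\tag{4}$$

and (3) attains this rate. The minimax regret over all learners is of order

$$\sqrt{\frac dn}+\frac{\min\{s_\mu,s_e\}\log p}{n}.\tag{5}$$

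For example, when $d$ is fixed, $s_\mu\log p\asymp\sqrt n$ and $s_e\log p\asymp n$, these rates are $n^{-1/4}$ and $n^{-1/2}$.

The lower bound in (4) is our main contribution. It allows each score to be an arbitrary function of the whole dataset. Its second term already arises with independent Gaussian covariates and a class of two policies. The proof hides many alternatives in one dataset, and shows that no vector of scores can rank much more than half of the corresponding policies correctly.

Section 2 states a result that interpolates between (4) and (5), along with a second separation in fixed dimension. Section 3 constructs the scores, and Section 4 develops the lower bounds. Most proofs are deferred to Section 6.

### 1.1 Interlude: When Is the Product Rate Needed?

For a single average treatment effect, sparse models do not require the product rate. Athey et al. (2018) obtain root-$n$ estimates from a sufficiently sparse outcome model alone, and Wang and Shah (2020) from a sufficiently sparse propensity model alone. Liu et al. (2023) combine the two guarantees, and Bradic et al. (2019) give necessary conditions. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) develop related improvements and lower bounds for black-box learners in the partially linear model. These estimators are tailored to their target, as are the balancing weights of Hirshberg and Wager (2021) and the policy-specific weights of Kallus (2018). Our upper bounds adapt these ideas, and serve mainly to calibrate our lower bounds.

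Conversely, Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) show that first-order debiasing is optimal in structure-agnostic models, which allow all perturbations of a given size around the nuisance estimates. Their bounds apply to every estimator. Such arguments cannot yield (4), because in our model some learners do better.

Our question is closest in spirit to that of Bickel and Ritov (2003), who ask whether one estimate can be plugged into many functionals. Their impossibility result requires the estimate to also be rate-optimal for the underlying function. We impose no such requirement, and only ask that the scores rank two policies correctly. We are not aware of an earlier lower bound that separates policy-agnostic scores from general policy learners.

## 2 From Scores to Policies

To describe partial knowledge of the policy class, suppose that the analyst who computes the scores is given a *catalog* $\overline\Pi$ of policies, and is promised that $\Pi\subseteq\overline\Pi$. A scoring rule is any map, possibly randomized, from the data to $\mathbb R^n$. It may depend on $\overline\Pi$ and on the model $\mathcal P$. For $1\le d\le D\le\infty$, define

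$$\mathfrak R_n(d,D)=\sup_{\mathrm{VC}(\overline\Pi)\le D}\ \inf_{\widehat\Gamma}\ \sup_{\Pi\subseteq\overline\Pi,\ \mathrm{VC}(\Pi)\le d}\ \sup_{P\in\mathcal P}\ \mathbb E[R(\hat\pi)],\tag{6}$$

with $\hat\pi$ as in (2). Thus $D=d$ corresponds to scores tailored to $\Pi$, and $D=\infty$ to policy-agnostic scores. Ties in (2) are resolved in the least favorable way. Our lower bounds for scores use classes of two policies, so breaking ties by a coin flip would only change constants.

As a benchmark, let

$$\mathfrak R_n^*(d)=\sup_{\mathrm{VC}(\Pi)\le d}\ \inf_{\hat\pi}\ \sup_{P\in\mathcal P}\ \mathbb E[R(\hat\pi)],$$

where the infimum is over all learners with values in $\Pi$. Clearly $\mathfrak R_n^*(d)\le\mathfrak R_n(d,D)$.

We write $a\wedge b=\min\{a,b\}$, and assume that all suprema are measurable. Constants $c,C>0$ may change from line to line. They depend only on $\eta$ and on the model constants $\kappa$ or $\alpha$ introduced below, as do the constants in $\asymp$ and the meaning of "large $n$."

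### 2.1 Sharp Rates under Sparsity

Fix an odd, nondecreasing, 1-Lipschitz link $\phi$ with $|\phi|\le1-2\eta$, whose slope is at least $\kappa$ on $[-\kappa,\kappa]$ for some $\kappa\in(0,1]$. Clipped linear and clipped logistic links are examples. For an integer $s\ge1$, let

$$\mathcal G_s=\{x\mapsto\phi(\theta_0+x^\top\theta):\ \theta_0\in\mathbb R,\ \theta\in\mathbb R^p,\ \|\theta\|_0\le s\}.$$

**Assumption 1** (Sparse model). The distribution of $X_i$ on $\mathbb R^p$ is arbitrary, $\mu_{\pm1}\in\mathcal G_{s_\mu}$, and $\mathbb E[W_i\mid X_i=\cdot\,]\in\mathcal G_{s_e}$. Either sparsity may be infinite, in which case the corresponding function is restricted only by boundedness or overlap.

We summarize the two nuisance models by

$$H_\mu=(s_\mu\log p)\wedge n,\qquad H_e=(s_e\log p)\wedge n.$$

**Theorem 1.** *Let $\mathcal P$ be the model of Assumption 1, with $n^5\le p\le e^n$. For large $n$, all $1\le d\le n$ and all $d\le D\le\infty$,*

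$$\mathfrak R_n(d,D)\asymp\sqrt{\frac dn}+\frac{H_\mu\wedge H_e}{n}+\frac{\sqrt{(H_\mu\wedge D)(H_e\wedge D)}}{n},\tag{7}$$

*whereas*

$$\mathfrak R_n^*(d)\asymp\sqrt{\frac dn}+\frac{H_\mu\wedge H_e}{n}.\tag{8}$$

When $D=d$, the last term of (7) is dominated by the first, so weighted classification itself loses at most a constant factor. The loss comes from reusing the scores. When $D=\infty$ and $d$ is fixed, root-$n$ regret is possible if and only if

$$\sqrt{H_\mu/n}\,\sqrt{H_e/n}=\mathcal O(n^{-1/2}),$$

which is the product-rate condition with $\mathcal O$ in place of $o$. If propensities are unrestricted, the policy-agnostic rate is $\sqrt{d/n}+\sqrt{H_\mu/n}$. No policy-agnostic debiasing then improves on the rate of a plug-in outcome regression.

### 2.2 A Threshold in Fixed Dimension

The gap does not require many covariates. Let $\chi_1,\chi_2,\dots$ be functions on $[0,1]^p$ that are orthonormal under the uniform distribution and bounded by $\sqrt2$. For $\alpha>0$, set

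$$\mathcal B_\alpha=\Big\{\sum_j\theta_j\chi_j:\ \sum_jj^\alpha|\theta_j|\le\tfrac12\Big\}.$$

For the trigonometric system ordered by frequency, this is, up to a constant factor in the radius, the periodic Barron ball of smoothness $\beta=\alpha p$. The case $\beta=1$ corresponds to the condition used by Barron (1993) to study shallow neural networks.

**Assumption 2** (Barron model). The distribution of $X_i$ on $[0,1]^p$ is arbitrary, $\mu_{\pm1}\in\mathcal B_\alpha$, and the propensities are restricted only by overlap.

**Theorem 2.** *Let $\mathcal P$ be the model of Assumption 2.*

*(a) For every $\alpha>0$, $\mathfrak R_n(d,d)\le C\sqrt{d/n}$.*

*(b) If $\alpha>1/2$, then $\mathfrak R_n(d,\infty)\le C\sqrt{d/n}$.*

*(c) If $\alpha<1/2$, then for large $n$,*

$$\mathfrak R_n(1,\infty)\ge\frac{c}{\log n}\;n^{-\frac14-\frac{\alpha}{1+2\alpha}}.$$

The rate in (c) is polynomially slower than $n^{-1/2}$. With $\beta=1$ and only three covariates, it is $n^{-9/20}/\log n$.

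### 2.3 A Simple Illustration

The following example underlies Theorem 1. Let $U$ and $V$ be independent standard Gaussian indices. The first predicts who benefits from treatment, and the second predicts who was treated in the past. Outcomes take values $\pm1$ and, for some $\varepsilon_\mu,\varepsilon_e\in(0,1]$,

$$\mu_{-1}=0,\qquad\mu_{+1}=\phi(\varepsilon_\mu U),\qquad\mathbb E[W\mid X]=\phi(\varepsilon_eV).\tag{9}$$

Let $t$ be the median of $V$ among treated units, and consider the depth-2 tree

$$\pi=\operatorname{sign}(U)\,\operatorname{sign}(t-V).\tag{10}$$

Among treated units, the second factor is a fair sign independent of $(U,Y)$. Among controls, the first factor is a fair sign independent of $(V,Y)$. Hence

$$\pi(X)\text{ is a fair sign independent of }(W,Y).\tag{11}$$

Nevertheless, $\pi$ has positive value. Among treated units, $V$ has density $1+\phi(\varepsilon_ev)\le2$ relative to the standard Gaussian, so $|t|\le1$. Write $\Phi$ for the Gaussian distribution function. The definition of $t$ and the oddness of $\phi$ give

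$$\mathbb E[\operatorname{sign}(t-V)]=-\mathbb E[\operatorname{sign}(t-V)\phi(\varepsilon_eV)]=2\,\mathbb E[\phi(\varepsilon_eV)\mathbf 1\{V>|t|\}]\ge2\Phi(-1)\phi(\varepsilon_e).$$

Similarly, $\mathbb E|\phi(\varepsilon_\mu U)|\ge2\Phi(-1)\phi(\varepsilon_\mu)$. Since $\phi(\varepsilon)\ge\kappa^2\varepsilon$ on $[0,1]$,

$$Q(\pi)=\mathbb E|\phi(\varepsilon_\mu U)|\ \mathbb E[\operatorname{sign}(t-V)]\ge\kappa^4\varepsilon_\mu\varepsilon_e/10.\tag{12}$$

Thus confounding exactly conceals the advantage of $\pi$ over $-\pi$. An analyst who knows that $\pi$ will be considered can correct for this. An analyst who does not must make the correction for every plausible pair of indices at once.

## 3 Theoretical Development

### 3.1 Complexity Bounds

For $h\in\mathbb R^n$, write $\|h\|_n^2=n^{-1}\sum_ih_i^2$. We identify functions with their values on the sample. For $\mathcal H\subseteq\mathbb R^n$ with covering numbers $\mathcal N$, set

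$$J(\mathcal H)=\int_0^1\sqrt{\log\mathcal N(t,\mathcal H,\|\cdot\|_n)}\,dt.$$

**Lemma 3.** *Fix $x_1,\dots,x_n$, and let $\xi_i$ be independent and centered with $|\xi_i|\le B$. If $\mathrm{VC}(\overline\Pi)\le D$ with $D\ge1$, and $\|h\|_n\le2$ for all $h\in\mathcal H$, then*

$$\mathbb E\sup_{\pi\in\overline\Pi,\,h\in\mathcal H}\Big|\frac1n\sum_i\xi_i\pi(x_i)h_i\Big|\le CB\,\frac{\sqrt D+J(\mathcal H)}{\sqrt n}.$$

For $s\le p$, the class $\mathcal G_s$ is a union of at most $p^s$ VC-subgraph classes of index at most $s+3$. Hence, for every probability measure $\nu$ and $0<t\le1$,

$$\log\mathcal N(t,\mathcal G_s,L_2(\nu))\le s\log p+Cs\log(2/t);\tag{13}$$

see van der Vaart and Wellner (1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7).

We also need pilot estimates. Suppose that a response and a class of functions are bounded by 1, and that the class contains the regression function. Then least squares, solved to within $1/n$, has integrated mean-squared error at most $C(1+\log\mathcal N)/n$, where $\mathcal N$ is the largest empirical $L_1$ covering number of the class at radius $1/(40n)$. This follows by integrating the tail bound in Györfi et al. (2002, Theorem 11.4).

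We apply this to the response $W$, and to the response $\mathbf 1\{W=w\}Y$ with the class $\mathbf 1\{W=w\}\mathcal G_{s_\mu}$. For $p\ge n$, overlap and (13) give estimates with $|\hat\mu_w|\le1$, $\hat e_w\ge\eta$ and

$$\mathbb E\|\hat\mu_w-\mu_w\|_{L_2(P)}^2\le CH_\mu/n,\qquad\mathbb E\|\hat e_w-e_w\|_{L_2(P)}^2\le CH_e/n.\tag{14}$$

When $H_\mu=n$ or $H_e=n$, we simply take $\hat\mu_w=0$ or $\hat e_w=1/2$.

### 3.2 Three Choices of Scores

Split the data into a pilot sample, a main sample, and an auxiliary sample whose units carry primes. Only units in the main sample receive nonzero scores. To simplify notation we let each sample have size $n$, which affects only constants.

All three scores have the form $\widehat\Gamma_i=\widehat\Gamma_{i,+1}-\widehat\Gamma_{i,-1}$. Fix an arm $w$, write $A_i=\mathbf 1\{W_i=w\}$, drop the subscript $w$ from the nuisance functions, and set

$$\widehat\Gamma_{i,w}=m_i+\gamma_iA_i(Y_i-m_i),\qquad m\in[-1,1]^n,\quad\gamma\in[0,1/\eta]^n.\tag{15}$$

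**(i) Doubly robust scores.** Take $m_i=\hat\mu(X_i)$ and $\gamma_i=1/\hat e(X_i)$. This gives (3), and does not use the catalog.

**(ii) Balanced weights.** Take $m_i=\hat\mu(X_i)$ and $r=\sqrt{H_\mu/n}$. In the spirit of Athey et al. (2018) and Hirshberg and Wager (2021), choose $\gamma$ to minimize

$$I(\gamma)=\sup_{\pi\in\overline\Pi,\,h\in\mathcal H}\Big|\frac1n\sum_i(\gamma_iA_i-1)(\pi h)(X_i)\Big|,\qquad\mathcal H=\Big\{\frac{g-\hat\mu}{r+\|g-\hat\mu\|_n}:g\in\mathcal G_{s_\mu}\Big\}.\tag{16}$$

**(iii) Balanced imputations.** Take $\gamma_i=1/\hat e(X_i)$ and $r=\sqrt{H_e/n}$. Let $\|\cdot\|_{2n}$ be the empirical norm over the pooled main and auxiliary covariates. For $g\in\mathcal G_{s_e}$, put $\delta_g=(1+wg)/(2\hat e)-1$, and let $\mathcal H'$ consist of the functions $\delta_g/(r+\|\delta_g\|_{2n})$. Using the auxiliary sample as in Wang and Shah (2020), choose $m$ to minimize

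$$I'(m)=\sup_{\pi\in\overline\Pi,\,h\in\mathcal H'}\Big|\frac1n\sum_i\Big((\pi h)(X_i)\,m_i-(\pi h)(X_i')\,\frac{A_i'Y_i'}{\hat e(X_i')}\Big)\Big|.\tag{17}$$

**Theorem 4.** *Suppose that Assumption 1 holds with $p\ge n$, that $\Pi\subseteq\overline\Pi$, and that these classes have VC dimensions at most $d$ and $D$. Then the scores (i), (ii) and (iii) satisfy $\mathbb E[R(\hat\pi)]\le C(\sqrt{d/n}+\Delta/n)$ with, respectively,*

$$\Delta=\sqrt{H_\mu H_e},\qquad\Delta=H_\mu+\sqrt{H_\mu D},\qquad\Delta=H_e+\sqrt{H_eD}.$$

## 4 Lower Bounds for Scores

We now hide the two indices of Section 2.3 among many covariates. A *group* is a set of $sL$ coordinates, divided into $s$ blocks of length $L$. A *random direction* in the group is a unit vector that has one entry equal to $s^{-1/2}$ in each block, at independent uniform positions, and is zero elsewhere. The next lemma is a second-moment calculation familiar from sparse signal detection (Ingster et al., 2010).

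**Lemma 5.** *Let $u$ be a random direction, and let $X_1,\dots,X_n$ be independent standard Gaussian vectors. Let $\ell_i\ge0$ be functions with $\mathbb E[\ell_i(G)]=1$ and $\mathrm{Var}[\ell_i(G)]\le\sigma^2$ for a standard Gaussian $G$. Then*

$$\mathbb E_X\Big[\Big(\mathbb E_u\prod_{i=1}^n\ell_i(u^\top X_i)\Big)^2\Big]\le\exp\big(s\,e^{n\sigma^2/s}/L\big).$$

We state the main bound for more general procedures than (2). In addition to $n$ labeled units, the learner may see unlabeled covariates $X_{n+1},\dots,X_N$. From these data it picks a set $\widehat S\subseteq\{\pm1\}^N$. It then strictly prefers $\pi$ to $-\pi$ when the vector $\pi(X_{1:N})=(\pi(X_1),\dots,\pi(X_N))$ belongs to $\widehat S$. A strict preference cannot hold in both directions, so $\widehat S$ contains at most half of the cube.

**Theorem 6.** *Let $n$ be large, $N\ge n$, $p\ge(nN)^{7/3}$ and $s_\mu,s_e\le n/\log p$. There is a family of at most $p^{s_\mu+s_e}$ pairs $(P,\pi)$, where each $P$ satisfies Assumption 1 with standard Gaussian covariates, such that*

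$$Q(\pi)\ge c\sqrt{s_\mu s_e}\,\log(p)/n\tag{18}$$

*for every pair, and such that the following holds. Let $\mathcal S$ be any collection of subsets of $\{\pm1\}^N$ of VC dimension at most $N$, each containing at most half of the cube. If $(P,\pi)$ is drawn uniformly from the family and the data are drawn from $P$, then every data-dependent choice $\widehat S\in\mathcal S$ satisfies*

$$\mathbb P\big[\pi(X_{1:N})\in\widehat S\big]\le\frac12+\frac C{\sqrt{\log p}}.\tag{19}$$

For scores, we take $N=n$ and $\widehat S=\{z:\widehat\Gamma^\top z>0\}$. These halfspaces have VC dimension at most $n$. Thus, on these problems, no scores do asymptotically better than a coin flip.

More generally, suppose that $\widehat Q(\pi)$ is a polynomial of degree $q$ in $\pi(X_{1:n})$, with coefficients computed from the data without knowledge of $\pi$. Then $\widehat Q(\pi)-\widehat Q(-\pi)$ lies in a fixed linear space of dimension at most $n^q$, so the theorem applies when $p\ge n^{7(q+1)/3}$. It also yields a bound for methods that evaluate policies away from the sample, for example by integrating an estimate of $\tau$.

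**Corollary 7.** *Under Assumption 1, let $n$ be large and $n^7\le p\le e^n$. Suppose that a learner is told the distribution of $X_i$, computes a finite signed measure $\hat q$ without knowing $\Pi$, and then maximizes $\int\pi\,d\hat q$ over $\Pi$. Its worst-case expected regret over classes of two policies is at least $c\sqrt{H_\mu H_e}/n$.*

The remaining terms in Theorem 1 apply to all learners. They follow from standard constructions, in the manner of Devroye and Lugosi (1995), Robins et al. (2009) and Cai and Guo (2017).

**Lemma 8.** *Under the conditions of Theorem 1, $\mathfrak R_n^*(d)\ge c\big(\sqrt{d/n}+(H_\mu\wedge H_e)/n\big)$.*

*Proof of Theorem 1.* For the upper bound in (7), use the scores (i) if $D\ge\max\{H_\mu,H_e\}$. Otherwise use (ii) or (iii), according to whether $H_\mu$ or $H_e$ is smaller. Taking $D=d$ gives the upper bound in (8).

By Lemma 8, it remains to obtain the third term of (7) as a lower bound. Let $\bar s=\lfloor(D\wedge n)/(4\log p)\rfloor$. If $\bar s=0$, that term is at most $4\log(p)/n\le4(H_\mu\wedge H_e)/n$, and we are done.

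Otherwise, apply Theorem 6 with $N=n$ and sparsities $s_\mu\wedge\bar s$ and $s_e\wedge\bar s$. Let $\overline\Pi$ consist of the resulting policies and their negatives. Then

$$\mathrm{VC}(\overline\Pi)\le\log_2|\overline\Pi|\le1+2\bar s\log_2p\le D.$$

For any scoring rule, (19) shows that $-\pi$ maximizes (2) over $\Pi=\{\pi,-\pi\}$ with probability at least $1/3$, on average over the family. Its regret is then $Q(\pi)$. Finally, $(s_\mu\wedge\bar s)\log p\ge(H_\mu\wedge D)/8$, and likewise for $s_e$, so (18) gives the claim. □

## 5 Discussion

In the sparse model studied here, the product-rate condition of Athey and Wager (2017) reflects the order in which the work is done. If scores are fixed before anything is known about the policy class, doubly robust scores have the best possible worst-case rate. Improving on them requires information about the policies, although a catalog of moderate dimension can be enough.

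Our lower bounds choose the policy class adversarially. This is unavoidable, since scores could always be tailored to one class named in advance. The hard policies in Theorem 6 are nonetheless simple: they split once on an index of benefit and once on the index that drove past assignments.

Several questions remain open. We have not optimized the requirement $p\ge n^5$. Theorem 2 does not cover $\alpha=1/2$, and we do not claim that the exponent in part (c) is sharp. Our upper bounds do not track the efficient variance, and those of Section 3 are not designed for fast computation. It would also be interesting to characterize all outcome models that admit policy-agnostic root-$n$ scores under overlap alone.

## 6 Proofs

### 6.1 Proof of Lemma 3

Take a $t$-net of $\mathcal H$. For each nonzero $h$ in the net, consider the probability measure on the sample with weights proportional to $h_i^2$, as in the proof of Lemma 2 of Athey and Wager (2017). Under any probability measure, a class of VC dimension $D$ can be covered to within disagreement probability $\epsilon\le1$ by $(C/\epsilon)^D$ policies (Haussler, 1995). Hence $\{\pi h:\pi\in\overline\Pi\}$ has a $t$-net of size $(C/t)^{2D}$.

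Since $|\pi|=1$, the class of all products has a $2t$-net of size $\mathcal N(t,\mathcal H,\|\cdot\|_n)(C/t)^{2D}$. The result follows from Hoeffding's inequality and Dudley's entropy bound. □

### 6.2 Proof of Theorem 4

We may assume that $H_\mu<n$ in case (ii) and $H_e<n$ in case (iii), since regret is bounded. Every maximizer in (2) satisfies $R(\hat\pi)\le\sup_\Pi|\widehat Q-Q|$.

Let $\mathcal F$ be generated by the pilot sample, the auxiliary sample and the main covariates. In case (ii), also include the main treatments. Given $\mathcal F$, the $\widehat\Gamma_{i,w}$ are bounded and independent across $i$. Put $b_{i,w}=\mathbb E[\widehat\Gamma_{i,w}\mid\mathcal F]-\mu_w(X_i)$.

Apply Lemma 3 with $\mathcal H=\{1\}$ to the conditionally centered scores and, after symmetrization, to $n^{-1}\sum_i(\pi\tau)(X_i)-Q(\pi)$. This gives

$$\mathbb E[R(\hat\pi)]\le C\sqrt{\frac dn}+\sum_{w=\pm1}\mathbb E[\mathsf B_w],\qquad\mathsf B_w=\sup_{\pi\in\Pi}\Big|\frac1n\sum_i\pi(X_i)b_{i,w}\Big|.\tag{20}$$

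Fix $w$, and write $\delta=e/\hat e-1$.

**Case (i).** Here $b_{i,w}=\delta(X_i)(\mu-\hat\mu)(X_i)$. Cauchy-Schwarz and (14) give $\mathbb E[\mathsf B_w]\le C\sqrt{H_\mu H_e}/n$.

**Case (ii).** Here $b_{i,w}=(\gamma_iA_i-1)(\mu-\hat\mu)(X_i)$. The weights $\gamma_i^*=1/e(X_i)$ are feasible, so

$$\mathsf B_w\le(r+\|\mu-\hat\mu\|_n)\,I(\gamma)\le(r+\|\mu-\hat\mu\|_n)\,I(\gamma^*).$$

The map $z\mapsto z/(r+\|z\|_n)$ is $(2/r)$-Lipschitz, and $r\ge n^{-1/2}\ge p^{-1/2}$. Thus (13) gives $J(\mathcal H)\le C\sqrt{H_\mu}$.

Given the pilot sample and the main covariates, $\mathcal H$ is fixed and the variables $\gamma_i^*A_i-1$ are independent, centered and bounded. By Lemma 3, the conditional mean of $I(\gamma^*)$ is at most $C(\sqrt D+\sqrt{H_\mu})/\sqrt n$. We conclude by (14).

**Case (iii).** Here $b_{i,w}=\delta(X_i)(m_i^*-m_i)$, where $m_i^*=\mu(X_i)$ is feasible. Since $\delta=\delta_g$ for some $g\in\mathcal G_{s_e}$, the triangle inequality gives

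$$\mathsf B_w\le(r+\|\delta\|_{2n})\big(I'(m)+I'(m^*)\big)\le2(r+\|\delta\|_{2n})\,I'(m^*).\tag{21}$$

Write $A_i'Y_i'/\hat e(X_i')=\mu(X_i')+(\delta\mu)(X_i')+\xi_i$. Given the pilot sample and all covariates, the $\xi_i$ are independent, centered and bounded. The average defining $I'(m^*)$ equals

$$\frac1n\sum_i\big((\pi h\mu)(X_i)-(\pi h\mu)(X_i')\big)-\frac1n\sum_i(\pi h)(X_i')\,\xi_i-\frac1n\sum_i(\pi h\delta\mu)(X_i').$$

Condition on the pilot sample and the unordered pairs $\{X_i,X_i'\}$. This fixes $\mathcal H'$ and $\|\delta\|_{2n}$. On any $n$ of the $2n$ points, members of $\mathcal H'$ have norm at most $\sqrt2$, and $J(\mathcal H')\le C\sqrt{H_e}$ as before.

The order within each pair is a fair coin flip, so the first sum is a difference of two Rademacher averages. Lemma 3 applies to these and, after conditioning on the order, to the second sum. The third sum is at most $2\|\delta\|_{2n}$ in absolute value by Cauchy-Schwarz. Hence the conditional mean of $I'(m^*)$ is at most

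$$C(\sqrt D+\sqrt{H_e})/\sqrt n+2\|\delta\|_{2n}.$$

Substituting in (21), and using $\mathbb E\|\delta\|_{2n}^2\le CH_e/n$, completes the proof. □

### 6.3 Proof of Lemma 5

Let $u'$ be an independent copy of $u$, and put $\rho=u^\top u'\in[0,1]$. Expanding $\ell_i$ in orthonormal Hermite polynomials, with coefficients $c_{ij}$, gives

$$\mathbb E_X[\ell_i(u^\top X_i)\ell_i(u'^\top X_i)]=1+\sum_{j\ge1}\rho^jc_{ij}^2\le e^{\rho\sigma^2}.$$

The second moment is therefore at most $\mathbb E[e^{n\sigma^2\rho}]$. Since $s\rho$ is binomial with parameters $s$ and $1/L$, this is at most $(1+e^{n\sigma^2/s}/L)^s$. □

### 6.4 Proof of Theorem 6

The idea of hiding several solutions in one random instance is borrowed from work on quiet planting (Krzakala and Zdeborová, 2009). Here we combine it with (11) and a uniform law of large numbers over the hidden solutions.

**The family.** Set $s=\max\{s_\mu,s_e\}$ and

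$$M=N\lceil\log p\rceil,\qquad L=\Big\lfloor\frac p{2Ms}\Big\rfloor,\qquad\varepsilon_\mu^2=\frac{s_\mu\log p}{8n},\qquad\varepsilon_e^2=\frac{s_e\log p}{8n}.$$

Then $Ms\le2nN\le2p^{3/7}$ and $L\ge p^{4/7}/8$. Choose $2M$ disjoint groups of coordinates: for each $k\le M$, one group with $s_\mu$ blocks and one with $s_e$ blocks. Let $u_k$ and $v_k$ be independent random directions in these groups.

Let $(P_k,\pi_k)$ be given by (9) and (10), with $U=u_k^\top X$ and $V=v_k^\top X$. Our family consists of all possible values of these pairs. Each is determined by the two supports, so there are at most $p^{s_\mu+s_e}$ of them. The bound (18) follows from (12). Taking $k$ uniform yields a uniform member of the family.

**Hiding all alternatives at once.** Under a reference law $\mathbb P_0$, draw the directions as above, the labels $(W_i,Y_i)_{i\le n}$ uniformly from $\{\pm1\}^2$, and $X_1,\dots,X_N$ from the standard Gaussian distribution, all independently. We count any randomness used by the learner as part of the data. Define

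$$\Lambda_k=\prod_{i=1}^n\Big(1+\mathbf 1\{W_i=1\}\,Y_i\,\phi(\varepsilon_\mu u_k^\top X_i)\Big)\Big(1+W_i\,\phi(\varepsilon_ev_k^\top X_i)\Big).$$

Under $d\mathbb P_k=\Lambda_k\,d\mathbb P_0$, the data come from $P_k$.

Under $\mathbb P_0$, given the directions and the labels, the $\Lambda_k$ have mean one. They are also conditionally independent, because they involve disjoint coordinates. Hence

$$d\widetilde{\mathbb P}=\Big(\prod_{k=1}^M\Lambda_k\Big)\,d\mathbb P_0$$

is a probability measure. We need two of its properties.

First, under $\widetilde{\mathbb P}$ and given the directions and labels, the covariates are independent across units and across pairs of groups. In the $k$-th pair of groups, they have the same conditional law as under $\mathbb P_k$. By (11), which also implies that $\pi_k(X_i)$ is a fair sign for unlabeled units,

$$\pi_1(X_{1:N}),\dots,\pi_M(X_{1:N})\ \text{ are independent and uniform on }\{\pm1\}^N\text{ under }\widetilde{\mathbb P}.\tag{22}$$

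Second, the additional alternatives are undetectable. Let $\overline\Lambda_j$ be the average of $\Lambda_j$ over $(u_j,v_j)$. On the $\sigma$-field generated by the data and $(u_k,v_k)$, the density of $\widetilde{\mathbb P}$ with respect to $\mathbb P_k$ is $\prod_{j\ne k}\overline\Lambda_j$. Under $\mathbb P_k$ and given the labels, the groups with $j\ne k$ are independent and standard Gaussian.

Each $\overline\Lambda_j$ factors over its two groups. Lemma 5 applies to these factors with $\sigma=\varepsilon_\mu$ and $\sigma=\varepsilon_e$, since $|\phi(z)|\le|z|$. Therefore

$$\mathbb E_k\Big[\prod_{j\ne k}\overline\Lambda_j^{\,2}\Big]\le\exp\big(2Ms\,p^{1/8}/L\big)\le\exp\big(32\,p^{-1/56}\big).$$

On this $\sigma$-field, the total variation distance between $\widetilde{\mathbb P}$ and $\mathbb P_k$ is thus at most $Cp^{-1/112}$.

**Counting correct rankings.** The event $\{\pi_k(X_{1:N})\in\widehat S\}$ belongs to that $\sigma$-field. Hence

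$$\frac1M\sum_{k=1}^M\mathbb P_k\big[\pi_k(X_{1:N})\in\widehat S\big]\le\widetilde{\mathbb E}\Big[\sup_{S\in\mathcal S}\frac1M\sum_{k=1}^M\mathbf 1\{\pi_k(X_{1:N})\in S\}\Big]+Cp^{-1/112}.$$

By (22), the inner averages are empirical frequencies, based on $M$ independent draws, of sets with probability at most $1/2$. Symmetrization and Lemma 3 bound the expected supremum by $1/2+C\sqrt{N/M}$. As $M\ge N\log p$, this proves (19). □

### 6.5 Proof of Corollary 7

Reduce each sparsity to at most $\lfloor n/\log p\rfloor$, which changes $H_\mu$ and $H_e$ by at most a factor of 2. Take $N=n^2$, draw $(P,\pi)$ from the family in Theorem 6, and independently draw standard Gaussian points $x_1,\dots,x_N$. Replace the covariate distribution of $P$ by the uniform distribution on these points, keeping the same conditional law of $(W,Y)$.

Let $\pi_\pm$ equal $\pm\pi$ on these points and $+1$ elsewhere, and set $\Pi=\{\pi_+,\pi_-\}$. Then

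$$\int(\pi_+-\pi_-)\,d\hat q=2\sum_{j=1}^N\hat q(\{x_j\})\,\pi(x_j).$$

The $n$ sampled indices are distinct with probability at least $1/2$. Given any distinct values of these indices, the learner faces the experiment of Theorem 6 and uses a halfspace in $\mathbb R^N$. Thus $\pi_-$ is a maximizer with probability at least $1/4-o(1)$.

The regret of $\pi_-$ is the positive part of $N^{-1}\sum_j(\pi\tau)(x_j)$. By (12), this average has mean at least $c\,\varepsilon_\mu\varepsilon_e$. Its variance is at most $\varepsilon_\mu^2/N$. By Chebyshev's inequality, it exceeds half its mean except with probability $C/(N\varepsilon_e^2)\le C/n$. The result follows. □

### 6.6 Proof of Lemma 8

In both constructions, $Y\in\{\pm1\}$ and $\mu_{-1}=0$.

**The first term.** Let the first covariate be uniform on $\{1,\dots,d\}$. Given that it equals $j$, let the second be a sign with mean $\sigma_j\epsilon$, where $\epsilon=\sqrt{d/n}/4$ and $\sigma$ is uniform on $\{\pm1\}^d$. Set the other covariates to zero, $e_w=1/2$ and $\mu_{+1}(x)=\phi(x_2)$. Let $\Pi$ contain the $2^d$ assignments of treatments to values of the first covariate.

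Regret is $\phi(1)\epsilon$ times the fraction of the $\sigma_j$ that are guessed incorrectly. Flipping one $\sigma_j$ changes the law of the sample by Kullback-Leibler divergence

$$\frac nd\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac16.$$

By Pinsker's inequality, each guess is wrong with probability at least $1/4$. The Bayes regret is thus at least $\phi(1)\epsilon/4$.

**The second term.** Let $s=s_\mu\wedge s_e\wedge\lfloor n/\log p\rfloor$ and $\varepsilon^2=\kappa^2s\log(p)/(128n)$, so that $\varepsilon\le\kappa/11$. Put $b(z)=\phi(\varepsilon z)$ and $a(z)=\phi(\varepsilon(z-\theta))$. We choose $\theta\in[0,1]$ so that, for a standard Gaussian $G$,

$$\mathbb E[(1+b(G))\,a(G)]=0.\tag{23}$$

This is possible by continuity. At $\theta=0$, the left side is $\mathbb E[b^2(G)]>0$. At $\theta=1$ it is negative, because

$$\mathbb E[a(G)]=\tfrac12\mathbb E[\phi(\varepsilon(G-1))-\phi(\varepsilon(G+1))]\le-\kappa\varepsilon/2,\qquad|\mathbb E[(ab)(G)]|\le\sqrt2\,\varepsilon^2.$$

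By (23) and the oddness of $b$,

$$-\mathbb E[a(G)]=\tfrac12\mathbb E\big[b(|G|)\big(a(|G|)-a(-|G|)\big)\big]\ge\kappa^2\varepsilon^2\,\mathbb E[G^2\mathbf 1\{|G|\le1\}]\ge c\,\varepsilon^2.$$

Let $X$ be standard Gaussian, and let $u$ be a random direction with $s$ blocks of length $\lfloor p/s\rfloor$. For $\sigma=\pm1$, set $\mathbb E[W\mid X]=b(u^\top X)$ and $\mu_{+1}=\sigma a(u^\top X)$. Relative to independent uniform labels, unit $i$ has likelihood ratio $\ell_i(u^\top X_i)$, where

$$\ell_i(z)=(1+W_ib(z))\big(1+\sigma\mathbf 1\{W_i=1\}Y_ia(z)\big).$$

For any fixed labels, $\ell_i(G)$ has mean one by (23), and variance at most $16\varepsilon^2$. By Lemma 5, for either value of $\sigma$, the mixture over $u$ has $\chi^2$-divergence at most $\exp(2n^2p^{-7/8})-1=o(1)$ from the same reference law.

Any learner choosing between treating everyone and treating no one therefore errs with probability $1/2-o(1)$. An error costs $|\mathbb E[a(G)]|\ge c(H_\mu\wedge H_e)/n$. □

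### 6.7 Proof of Theorem 2, Parts (a) and (b)

**Part (a).** Use (15) with $m=0$, and choose $\gamma$ as in (16) but with $\mathcal H=\{j^{-\alpha}\chi_j/\sqrt2:j\ge1\}$. This class has covering numbers at most $Ct^{-1/\alpha}$, so $J(\mathcal H)\le C$. Every member of $\mathcal B_\alpha$ is an absolutely convex combination of members of $\mathcal H$. Hence $\mathsf B_w\le I(\gamma)\le I(\gamma^*)$. The claim follows from Lemma 3 and (20).

**Part (b).** We use kernel ridge regression, together with its known equivalence to balancing weights (Kallus, 2018; Hirshberg et al., 2019). Let $\psi_i=(j^{-\alpha}\chi_j(X_i))_{j\ge1}$. Since $\alpha>1/2$, we have $\|\psi_i\|_{\ell_2}\le C$. For a fixed arm, $\mu(X_i)=\langle\vartheta,\psi_i\rangle$ with $\|\vartheta\|_{\ell_2}\le1/2$. Define policy-agnostic scores by

$$\widehat\Gamma_{i,w}=\Big\langle\psi_i,\ \Sigma^{-1}\sum_jA_jY_j\psi_j\Big\rangle,\qquad\Sigma=\mathrm{Id}+\sum_jA_j\,\psi_j\otimes\psi_j.$$

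For $f\in\mathbb R^n$, we have $\sum_if_i\widehat\Gamma_{i,w}=\sum_i(Tf)_iY_i$, where $T$ is the linear map

$$(Tf)_i=A_i\Big\langle\psi_i,\ \Sigma^{-1}\sum_jf_j\psi_j\Big\rangle.$$

The vector $Tf$ minimizes $\|\sum_i(z_i-f_i)\psi_i\|^2+\|z\|_2^2$ over vectors $z$ supported on $\{i:A_i=1\}$. Compare it with $z_i=f_iA_i/e(X_i)$, and write $\xi_i=A_i/e(X_i)-1$. This gives

$$\Big\|\sum_i\big((Tf)_i-f_i\big)\psi_i\Big\|^2+\|Tf\|_2^2\le\Big\|\sum_i\xi_if_i\psi_i\Big\|^2+\frac{\|f\|_2^2}{\eta^2}=\mathbb E_Z[(f^\top Z)^2].\tag{24}$$

Here $Z_i=\xi_iZ_i'+Z_i''/\eta$. Given the covariates, $Z'$ is a centered Gaussian vector with covariances $\langle\psi_i,\psi_j\rangle$, $Z''$ is standard Gaussian, and both are independent of each other and of the treatments.

Let $\Omega=\mathbb E\sup_{\pi\in\Pi}|\sum_i\pi(X_i)Z_i|$. Condition on the covariates, $Z'$ and the $|Z_i''|$. Apply Lemma 3 once with $\mathcal H=\{Z'/\|Z'\|_n\}$, and once with $\mathcal H=\{|Z''|/\|Z''\|_n\}$ and the signs of $Z''$ as multipliers. We obtain $\Omega\le C\sqrt{dn}$.

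Now take $f=\pi(X_{1:n})$, and decompose

$$\sum_if_i\big(\widehat\Gamma_{i,w}-\mu(X_i)\big)=\Big\langle\vartheta,\sum_i\big((Tf)_i-f_i\big)\psi_i\Big\rangle+\sum_i(Tf)_i\big(Y_i-\mu_{W_i}(X_i)\big).$$

By (24), the first term is at most $\mathbb E_Z|f^\top Z|$ in absolute value. Its expected supremum over $\Pi$ is therefore at most $\Omega$.

For the second term, condition on the covariates and treatments. Symmetrization and contraction let us replace the bounded residuals by independent standard Gaussians, at the cost of a constant factor. Since $T$ is linear, (24) shows that the increments of the resulting process are dominated by those of $f^\top Z$. The Sudakov-Fernique inequality, applied over $\Pi\cup(-\Pi)$, bounds the expected supremum by $C\Omega$.

Dividing by $n$, and adding the sampling error of the covariates as in (20), proves the claim. □

### 6.8 Proof of Theorem 2, Part (c)

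We again use a policy whose value is concealed by confounding. The propensity now oscillates too quickly to be learned, as in Robins and Ritov (1997).

**The prior.** Set

$$s=\big\lfloor n^{(1-2\alpha)/(2+4\alpha)}\big\rfloor,\qquad L=ns,\qquad\lambda=(n\log n)^{-1/2},\qquad B=\sqrt{8s\log n}.$$

Divide $\{1,\dots,sL\}$ into $s$ blocks of length $L$. Independently in each block $b$, draw a uniform index $j_b$ and a fair sign $\sigma_b$. Outcomes take values $\pm1$, with

$$\mu_{-1}=0,\qquad\mu_{+1}=g=\lambda\sum_{b=1}^s\sigma_b\chi_{j_b}.$$

Since $s\lambda(sL)^\alpha\le(\log n)^{-1/2}$, we have $g\in\mathcal B_\alpha$ for large $n$.

Let $f$ be $g/(\lambda B)$ clipped to $[-1,1]$. By Hoeffding's inequality, clipping occurs at any fixed $x$ with probability at most $2n^{-2}$. We have $\int g^2=s\lambda^2$ and $g^2\le2s^2\lambda^2$. Markov's inequality then shows that $\int fg\ge s\lambda/(2B)$ with probability $1-o(1)$.

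Let $X$ be uniform, and divide the cube into $n^4$ slabs of equal volume. On each slab, independently draw a fair sign $V$ and a variable $\Theta$ uniform on $[-1,1]$. For a small constant $\rho\in(0,1-2\eta]$, set

$$\mathbb E[W\mid X=x]=\rho V(x),\qquad\pi(x)=\operatorname{sign}\big(\tfrac12f(x)(\rho-V(x))-\Theta(x)\big).$$

Given $g$, the value $Q(\pi)$ has mean $(\rho/2)\int fg$ and variance at most $n^{-4}$. Hence, with probability $1-o(1)$,

$$Q(\pi)\ge\frac{\rho s\lambda}{8B}\ge\frac{c\rho}{\log n}\;n^{-\frac14-\frac\alpha{1+2\alpha}}.\tag{25}$$

It remains to show that $\sum_i\widehat\Gamma_i\pi(X_i)\le0$ with probability bounded away from zero. We may assume that $\|\widehat\Gamma\|_2=1$: the event is invariant to scaling, and replacing zero scores by a unit vector can only make it less likely.

With probability at least $1-n^{-2}$, the observations fall in distinct slabs. At this cost in total variation, we may treat the pairs $(V(X_i),\Theta(X_i))$ as independent across units. Write $\mathbb P$ for the resulting law. Under $\mathbb P$, the $W_i$ are fair signs independent of $(g,X_{1:n})$, and the joint law of $g$ and the data does not depend on $\rho$. Because $\mathbb E[V(X_i)\mid W_i]=\rho W_i$, the $\pi(X_i)$ are independent given $g$ and the data, with

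$$\mathbb E[\pi(X_i)\mid g,\text{data}]=\rho f(X_i)\mathbf 1\{W_i=-1\}.\tag{26}$$

**The scores barely correlate with $g$ on the controls.** Define

$$F_b=\sigma_b\sum_{i:W_i=-1}\widehat\Gamma_i\,\chi_{j_b}(X_i),\qquad F=\sum_{b=1}^sF_b.$$

We claim that

$$\mathbb E[F^2]\le Cs\log n.\tag{27}$$

Let $\mathbb P_{-b}$ be the law under which $(j_b,\sigma_b)$ is drawn as before, but its term is left out of the outcome model. Put $\Lambda_b=d\mathbb P/d\mathbb P_{-b}$. Both outcome regressions are bounded by $1/\sqrt2$. Under $\mathbb P$ and given $g$, $\log\Lambda_b$ is thus a sum of $n$ independent terms, each bounded by $5\lambda$ and with mean at most $4\lambda^2$. Hoeffding's inequality gives a constant $C_0$ such that

$$\mathbb P[\Lambda_b>C_0]\le n^{-3}.\tag{28}$$

We first bound the diagonal terms of $\mathbb E[F^2]$. Let $\varphi_i\in\mathbb R^L$ list the values $\chi_j(X_i)$ for $j$ in block $b$. The matrices $\varphi_i\varphi_i^\top$ are independent and positive semidefinite, have mean $\mathrm{Id}$, and have norm at most $2L$. The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) gives

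$$\mathbb E\Big\|\sum_i\varphi_i\varphi_i^\top\Big\|_{\mathrm{op}}\le2n+2L\log L.$$

Under $\mathbb P_{-b}$, the index $j_b$ is uniform and independent of the data, so $\mathbb E_{-b}[F_b^2]\le(2n+2L\log L)/L$. Since $F_b^2\le2n$, (28) yields

$$\mathbb E[F_b^2]\le C_0\,\mathbb E_{-b}[F_b^2]+2n^{-2}\le C\log n.\tag{29}$$

We next bound the cross terms. Let $\mathcal D_b$ be generated by the data and the draws in all other blocks, and let $\nu_b$ be the conditional law of $(j_b,\sigma_b)$ given $\mathcal D_b$. By Bayes' rule, $\nu_b(j_b,\sigma_b)=\Lambda_b/(2L\overline\Lambda_b)$, where $\overline\Lambda_b=\mathbb E_{-b}[\Lambda_b\mid\mathcal D_b]$. As $\mathbb E[1/\overline\Lambda_b]=1$, (28) gives

$$\mathbb E\sum_{j,\sigma}\nu_b(j,\sigma)^2=\mathbb E[\nu_b(j_b,\sigma_b)]\le\frac{C_0}{2L}+n^{-3}\le\frac CL.$$

The function $\overline\chi_b=\sum_{j,\sigma}\nu_b(j,\sigma)\,\sigma\chi_j$ depends only on the treated units and the other blocks. Given the treatments, it is therefore independent of the control covariates, which are uniform. Put $\overline F_b=\mathbb E[F_b\mid\mathcal D_b]$. Cauchy-Schwarz and orthonormality give

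$$\mathbb E[\overline F_b^{\,2}]\le\mathbb E\sum_{i:W_i=-1}\overline\chi_b(X_i)^2\le n\,\mathbb E\sum_{j,\sigma}\nu_b(j,\sigma)^2\le\frac Cs.\tag{30}$$

Because $F-F_b$ is $\mathcal D_b$-measurable, (29) and (30) imply

$$\mathbb E[F^2]=\sum_b\mathbb E[F_b^2]+\sum_b\mathbb E[\overline F_b(F-F_b)]\le Cs\log n+C\sqrt s\,\big(\sqrt{\mathbb E[F^2]}+\sqrt{\log n}\big).$$

Solving this quadratic inequality proves (27).

**Conclusion.** Given $g$ and the data, (26) lets us couple each $\pi(X_i)$ with a fair sign $\zeta_i$, independently across $i$, so that the two differ with probability at most $\rho/2$. The sum $\sum_i\widehat\Gamma_i\zeta_i$ is symmetric, with variance 1 and fourth moment at most 3. By the Paley-Zygmund inequality, it is at most $-1/2$ with probability at least $3/32$.

The difference $\sum_i\widehat\Gamma_i(\pi(X_i)-\zeta_i)$ has conditional variance at most $2\rho$. With probability at least $1-2/n$, no clipping occurs on the sample, and its conditional mean is then $\rho F/B$. By (27) and Markov's inequality, the difference exceeds $1/2$ with probability at most $C\rho+2/n$, where $C$ does not depend on $\rho$.

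Choose $\rho$ so that this bound is below $1/32$ for large $n$. Then $\sum_i\widehat\Gamma_i\pi(X_i)\le0$ with probability at least $1/16$. On that event, $-\pi$ maximizes (2) over $\Pi=\{\pi,-\pi\}$. Together with (25), this proves the result. □
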